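\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,enumerate}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dens}{\mathrm{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}

\title{Beyond the extended Gini index:\\ Archimedean utility domains and a non-Borel domain problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Gini index of Dubey and Laguzzi is an anonymous social welfare function on $Y^\N$, for finite $Y\subset\R$. It rises whenever a set of generations of positive density takes part in Pigou-Dalton transfers within blocks of a fixed length, whatever that length is. We ask which infinite domains admit a function with this property. Under fixed-step anonymity, which the index also satisfies, we answer the question for every $Y\subseteq\R$: a function exists, given the axiom of choice, if and only if the transfers available in $Y$ obey an Archimedean condition. No Borel condition can replace it. Among the subsets of one increasing sequence of rationals, the admissible domains form a complete coanalytic set, and they form a non-Borel set under finite anonymity as well. When monotonicity is added to fixed-step anonymity, we obtain an elementary characterization and an explicit formula.

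\medskip
\noindent\emph{Keywords:} Anonymity, Archimedean condition, Coanalytic set, Extended Gini index, Pigou-Dalton transfer principle, Social welfare function.

\noindent\emph{Journal of Economic Literature} Classification Numbers: C65, D63, D71.
\end{abstract}

\section{Introduction}\label{s1}

The Gini index summarizes the inequality of a finite population in one number, and this number responds to every transfer from a richer to a poorer person. \citet{DLa} carried it over to infinite utility streams $x\in Y^\N$ by the formula
\begin{equation}\label{gini}
W(x)=-\liminf_{N\to\infty}\frac1{N^2}\sum_{i,j\le N}|x_i-x_j|.
\end{equation}
They showed that $W$ satisfies two equity axioms when the utility domain $Y$ is finite. They also stated an impossibility result for certain infinite domains, and asked whether a social welfare function satisfying the two axioms exists when $Y$ is infinite and well-ordered.

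The first axiom, anonymity, is procedural: exchanging the utilities of two generations leaves welfare unchanged. The index \eqref{gini} satisfies a stronger form of it, the \emph{fixed-step anonymity} of \citet{Lau}, under which utilities may be permuted simultaneously within all blocks of a given length.\footnote{\citet{KK} combine fixed-step anonymity with the ordinary Pigou-Dalton principle for social welfare relations that need not be complete.} The second axiom is consequentialist. The \emph{fixed-step asymptotic Pigou-Dalton principle} requires welfare to rise when a set of generations of positive density takes part in transfers, each of which stays within a block of some given length. We impose it for all block lengths, as \eqref{gini} satisfies it for all of them.

For related axioms the admissible domains are known, and they are described by cardinality or order type. Anonymity and weak Pareto are representable exactly when $Y$ has no subset ordered like the integers \citep{DM}, and the same holds for almost weak Pareto \citep{DLd}. Anonymity and the lower asymptotic or density-one Pareto axioms are representable exactly on finite domains \citep{Pet,DLR}. \citet{DLb} obtain criteria of these two kinds for infinite versions of strong equity. \citet{DLc} note that for Pigou-Dalton transfers the additive structure of $Y$ matters too.

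In this paper we show that the present problem has an answer of a different kind. The effect of many transfers can sometimes be matched or exceeded by a few others. We call $Y$ \emph{Archimedean} if no infinite sequence of transfers can be paid for in this way, block by block, at an arbitrarily small price per transfer. Theorem \ref{T1} shows that, under fixed-step anonymity, these are exactly the domains on which the principle is representable. The existence half uses the axiom of choice.

The condition quantifies over infinite sequences, and Theorem \ref{T2} shows that this cannot be avoided, even for the simplest infinite well-ordered domains. We construct an increasing sequence of rationals whose Archimedean subsets form a complete coanalytic set. The subsets that are admissible under ordinary anonymity also form a non-Borel set. Thus, with either form of anonymity, some domains of order type $\omega$ admit a function and others do not, and no Borel condition, whether on order, growth or arithmetic, tells them apart. Finally, Theorem \ref{T3} shows that this complexity disappears if monotonicity is added to fixed-step anonymity. Whenever a function then exists, there is an explicit one that distinguishes only finitely many utility brackets.

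The proofs borrow three devices. The impossibility arguments end with uncountably many disjoint intervals, as in \citet{BM03}. The existence argument selects a reference stream in each class of an equivalence relation, as in \citet{BM07}. It also uses a standard Hilbert space form of the convex combination lemma of arbitrage theory \citep[see][]{DS}, whose no-free-lunch conditions resemble our Archimedean condition.

Section \ref{s2} fixes notation. Section \ref{s3} states the transfer principle and introduces Archimedean domains. Section \ref{s4} contains the three theorems with their proofs, and section \ref{s5} records what remains open.

\section{Preliminaries}\label{s2}

\subsection{Notations and definitions}

We write $\N=\{1,2,\dots\}$. For $h\in\N$, the \emph{$h$-blocks} are the intervals $((j-1)h,jh]$ of $\N$. The $h$-blocks of a finite or infinite sequence are its restrictions to these intervals.

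A \emph{pairing function} is a partial function $\alpha:\N\to\N$ with $\alpha(\alpha(n))=n$ on its domain. A pairing function or a permutation has \emph{step} $h$ if it keeps every point of its domain in its own $h$-block. The set of pairing functions that have some step is denoted by $\Pi^s$.

\subsubsection{Density}

The \emph{lower density} of $S\subseteq\N$ is $\liminf_{N}|S\cap[1,N]|/N$. If the limit exists, it is the \emph{density} $\dens(S)$. The expression $\dens(S)>0$ includes the requirement that the limit exist.

\subsubsection{Social welfare functions and axioms}

A \emph{domain} is a set $Y\subseteq\R$, and $X=Y^\N$ is the set of utility streams. A \emph{social welfare function} (SWF) is a map $W:X\to\R$.

\begin{definition}
(Anonymity, AN): $W(x)=W(y)$ whenever $y$ arises from $x$ by exchanging two coordinates.
\end{definition}

\begin{definition}
(Fixed-step anonymity, s-AN): $W(x\circ\pi)=W(x)$ for every $x\in X$ and every permutation $\pi$ that has a step.
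\end{definition}

\begin{definition}
(Monotonicity, M): $W(x)\le W(y)$ whenever $x_n\le y_n$ for all $n$.
\end{definition}

Every transposition has a step, so s-AN $\Rightarrow$ AN.

\subsubsection{Coanalytic sets}

For countable $Z$, we identify the subsets of $Z$ with the points of the compact space $2^Z$. A subset of a Polish space is \emph{analytic} if it is the projection of a Borel set, and \emph{coanalytic} if its complement is analytic. A set is \emph{coanalytic-hard} if every coanalytic subset of $2^\N$ is a continuous preimage of it. Such a set is not analytic, and hence not Borel. A set that is both coanalytic and coanalytic-hard is \emph{complete coanalytic}.

A \emph{tree} will be a non-empty family $T$ of finite subsets of $\{3,4,\dots\}$ that is closed under taking initial segments. A \emph{branch} of $T$ is an infinite set all of whose finite initial segments belong to $T$. The map $(n_1,\dots,n_k)\mapsto\{2+n_1+\dots+n_i:1\le i\le k\}$ identifies these with the usual trees of finite sequences. The trees without a branch form a complete coanalytic set \citep[Theorem 27.1]{Kec}.

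\section{Pigou-Dalton transfers and Archimedean domains}\label{s3}

A \emph{transfer} in $Y$ is a quadruple $\tau=(a,b,c,d)\in Y^4$ with $a<b<c<d$ and $a+d=b+c$. It takes two generations from the levels $\tau^-=(a,d)$ to the levels $\tau^+=(b,c)$.

\begin{definition}
(Fixed-step asymptotic Pigou-Dalton, s-APD): Let $x,y\in X$ and let $\alpha\in\Pi^s$ satisfy $\dens(\dom\alpha)>0$. Suppose that $x$ and $y$ agree outside $\dom\alpha$, and that each pair $\{i,\alpha(i)\}$, suitably ordered, has the levels $\tau^-$ in $x$ and $\tau^+$ in $y$ for some transfer $\tau$. Then $W(x)<W(y)$.
\end{definition}

\begin{remark}
This is the principle described in \citet[Remark 1]{DLa}, with $\alpha$ ranging over all of $\Pi^s$. Their definition of s-GPD and their proof fix one step $h$ in advance, and they take the lower limit in \eqref{gini} along the multiples of $h$. For finite $Y$ its value does not depend on $h$, so their index satisfies s-APD as stated here, as well as s-AN.

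Under s-AN, the principle for any one step $h\ge2$ implies the principle for all steps. Indeed, let $\alpha$ have step $k$ and a domain of positive density. Number its pairs by their smaller elements, and split them into classes according to the residue of this number modulo $h$. Each class has positive density and has at most $k$ pairs in each $hk$-block, so a permutation of step $hk$ moves its pairs into separate $h$-blocks. The classes can now be applied one after another. Our statements about AN alone concern the principle for all steps.
\end{remark}

The following observation motivates our criterion. In $Y=\{1,\dots,6\}$, the two transfers $(1,2,5,6)$ and $(2,3,4,5)$ together change the distribution of utilities exactly as the single transfer $(1,3,4,6)$ does. Here one transfer pays for two. In an infinite domain one transfer may pay for arbitrarily many. If a fixed reform can be paid for by an arbitrarily small fraction of the generations, it behaves like an infinitesimal, and a real-valued function should be unable to register it.

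To make this precise, let $\one_v$ be the indicator function of the level $v\in Y$, and identify a transfer with its effect on the distribution:
\[
\tau=\one_b+\one_c-\one_a-\one_d .
\]
A \emph{list} $G$ is a finite sequence of transfers, with repetitions allowed. Its length is $|G|$ and the sum of its terms is $\Sigma G$. Inclusions and unions of lists take multiplicities into account and ignore order. For $R\ge|G|$, the \emph{price} of $G$ is
\[
p_R(G)=\min\bigl\{|F| : F\text{ and }C\text{ are lists},\ \Sigma G+\Sigma C=\Sigma F,\ |G|+|C|\le R\bigr\}.
\]
For $R<|G|$ we put $p_R(G)=\infty$. The price is non-increasing in $R$, and the definition gives
\begin{equation}\label{price}
p_{|G|}(G)\le|G|,\qquad p_R(G)\le p_R(G')\ \text{ if }G\subseteq G',\qquad p_{R+R'}(G\cup G')\le p_R(G)+p_{R'}(G').
\end{equation}

\begin{definition}
An infinite sequence $\gamma=(\gamma_1,\gamma_2,\dots)$ of transfers in $Y$ is \emph{negligible} if for every $\e>0$ there are $m,R\in\N$ such that every $m$-block $G$ of $\gamma$ satisfies $p_R(G)\le\e m$. The domain $Y$ is \emph{Archimedean} if it has no negligible sequence.
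\end{definition}

\begin{remark}\label{R2}
Suppose that some $u:Y\to\R$ and some constant $K$ satisfy $1\le u(b)+u(c)-u(a)-u(d)\le K$ for all transfers. Then $p_R(G)\ge|G|/K$, so $Y$ is Archimedean. This applies to every finite $Y$, with $u$ a multiple of $-y^2$. It also applies, with a multiple of $\log y$, to $\{i\cdot10^n:1\le i\le4,\ n\in\N\}$, whose only transfers are the quadruples $10^n(1,2,3,4)$.
\end{remark}

Negligible sequences can be assembled from finite pieces.

\begin{lemma}\label{L1}
Suppose that there are integers $R_1,R_2,\dots$ and non-empty lists $G_1,G_2,\dots$ such that, whenever $n\le L$, the list $G_L$ can be cut into consecutive segments $G$ with $p_{R_n}(G)\le2^{-n}|G|$. Then $Y$ is not Archimedean.
\end{lemma}

\begin{proof}
Concatenate the lists and fix $n$. After an initial part of some length $t$, the sequence is cut into segments as in the statement. Each has length at most $R_n$, since its price is finite. Any $m$-block is covered by the initial part and at most $m$ segments of total length at most $m+2R_n$. By \eqref{price}, its price for $R=t+mR_n$ is at most $t+2^{-n}(m+2R_n)$. This is below $2^{1-n}m$ when $m$ is large.
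\end{proof}

\begin{lemma}\label{L2}
If $Y$ is Archimedean, there is $g\in\N$ such that every real number has at most $g$ representations $u+v$ with $u<v$ in $Y$.
\end{lemma}

\begin{proof}
Otherwise, for each $L$ there are $u_0<\dots<u_{2^L}<v_{2^L}<\dots<v_0$ in $Y$ with $u_i+v_i$ constant. Let $G_L$ list the transfers $(u_{i-1},u_i,v_i,v_{i-1})$ in order. Any $2^n$ consecutive terms add up to a single transfer, so Lemma \ref{L1} applies with $R_n=2^n$.
\end{proof}

For example, $\N$ is not Archimedean. Theorem \ref{T2} will show that the converse of Lemma \ref{L2} is false.

\section{Domains admitting a real-valued representation}\label{s4}

\subsection{An obstruction}

For a list $G$, let $G^-$ and $G^+$ be the vectors in $Y^{2|G|}$ obtained by concatenating the pairs $\tau^-$ and $\tau^+$ respectively. A \emph{kit} for $G$ consists of two lists $F$ and $C$ and a \emph{program}. The program is a finite succession of transfers, each applied to two coordinates, that turns the vector
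\[
(G^+,F^-,C^-)\quad\text{into a rearrangement of}\quad(G^-,F^+,C^-).
\]
Thus a kit undoes $G$ by spending $F$, with $C$ as a catalyst. The kit is \emph{exact} if the program produces $(G^-,F^+,C^-)$ itself.

\begin{lemma}\label{L3}
Let $m_n,R_n\in\N$ satisfy $8^n\mid m_n$ and $m_n\mid m_{n+1}$ for all $n$. Suppose that for each $L$ there is a list $G_L$ of length $m_L$ such that, for $n\le L$, every $m_n$-block of $G_L$ has a kit with $|F|,|C|\le8^{-n}m_n$ and a program of length at most $R_n$. Then no SWF satisfies s-APD and s-AN. If all these kits are exact, no SWF satisfies s-APD and AN.
\end{lemma}

\begin{proof}
We may assume that $|F|=|C|=8^{-n}m_n$. To achieve this, pad both lists, append the new terms of $F$ to the program, and enlarge $R_n$.

\emph{Step 1: a sequence with limiting frequencies.} By a diagonal argument, choose $L_1<L_2<\cdots$ so that, for all $n$ and $l$, the proportion of $m_n$-blocks of $G_{L_i}$ whose program has length at least $l$ converges as $i\to\infty$. Build a sequence $\gamma$ in stages. At stage $i$, append one or more copies of $G_{L_i}$, until the total length is a multiple of $i\,m_{L_{i+1}}$. This is possible because $m_{L_i}$ divides the length reached before stage $i$.

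For each $n$, all but finitely many $m_n$-blocks of $\gamma$ inherit a kit. A copy appended at stage $i+1$ is at most $1/i$ times as long as the part preceding it. Hence, for all $n$ and $l$, the indices of the $m_n$-blocks whose program has length at least $l$ form a set that has a density.

\emph{Step 2: the streams.} Call the pair of generations $(2p-1,2p)$ \emph{slot} $p$. For $k\ge0$, let $S_k$ consist of the slots whose number is an odd multiple of $2^k$. Since $\bigcup_{k\ge K}S_k$ has density $2^{-K}$, every non-empty union of sets $S_k$ has a density, and it is positive.

Let $(\sigma_n,q_n)$, $n\in\N$, enumerate all pairs consisting of a term of $\gamma$ and a rational number. Assign a transfer to each slot as follows.
\begin{itemize}
\item The $i$-th slot of $S_0$ receives $\gamma_i$. Thus the $j$-th $m_n$-block of $\gamma$ lies in the $j$-th $2m_n$-block of slots.
\item That block of slots contains $8^{-n}m_n$ slots of $S_{3n}$ and twice as many of $S_{3n-1}$. If the block of $\gamma$ has inherited a kit, the former receive $F$ and half of the latter receive $C$.
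\item Every slot of $S_{3n-2}$ receives $\sigma_n$.
\item Every remaining slot receives $\gamma_1$.
\end{itemize}
A slot with transfer $\tau$ is \emph{performed} in a stream if it holds $\tau^+$, and \emph{unperformed} if it holds $\tau^-$. For $t\in\R$, let $x^t$ be the stream in which the slots of $S_{3n}\cup S_{3n-2}$ are performed for all $n$ with $q_n<t$, and all other slots are unperformed. Let $y^t$ arise from $x^t$ by performing $S_0$ as well. If $W$ satisfies the axioms, then $W(x^t)<W(y^t)$ by s-APD.

\emph{Step 3: $W(y^t)<W(x^{t'})$ for $t<t'$.} Let $A=\{k:t\le q_k<t'\}$ and fix $n\in A$. Starting from $y^t$, run the programs of the $m_n$-blocks in parallel, in $R_n$ rounds. In round $l$, carry out the $l$-th transfer of every program that has one. In the same round, perform all slots of one set $S_{3k-2}$, $k\in A$, that has not been used before.

The pairing function of each round has step $4m_n$. Its domain has a density by Step 1, and the density is positive because of $S_{3k-2}$. So each round raises $W$. After the last round, a permutation of step $4m_n$ puts every block and its kit in the state $(G^-,F^+,C^-)$. This is our only use of s-AN, and it is not needed if the kits are exact.

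Finitely many slots of $S_0$ are still performed. Exchange the contents of each with those of an unperformed slot carrying the same transfer, taken from a set $S_{3k-2}$, $k\in A$, not used in the rounds. By AN, this leaves $W$ unchanged. The resulting stream differs from $x^{t'}$ only in that some slots performed in $x^{t'}$ are unperformed. Up to a finite set, these slots form a non-empty union of sets $S_k$. One more application of s-APD gives $W(y^t)<W(x^{t'})$.

The intervals $(W(x^t),W(y^t))$, $t\in\R$, are therefore non-empty and pairwise disjoint. This is impossible, as each contains a rational number.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{T1}
Let $Y\subseteq\R$. There exists an SWF on $Y^\N$ satisfying s-APD and s-AN if and only if $Y$ is Archimedean.
\end{theorem}

\begin{proof}[Proof of necessity]
Let $\gamma$ be negligible. Put $k_0=1$. Given $k_{n-1}$, take $m$ and $R$ for $\e=8^{-n}$, and let $k_n=8^nmRk_{n-1}$. By \eqref{price}, every $k_n$-block $G$ of $\gamma$ satisfies an identity
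\begin{equation}\label{trade}
\Sigma G+\Sigma C=\Sigma F,\qquad |F|\le8^{-n}k_n,\qquad |C|\le k_nR\le8^{-n}k_n^2 .
\end{equation}
Carrying out the transfers of $C$ turns $(G^+,F^-,C^-)$ into $(G^+,F^-,C^+)$. By \eqref{trade}, this is a rearrangement of $(G^-,F^+,C^-)$. The generations that now hold $C^-$ can be used again, with new copies of $G$ and $F$. So a list made of $k_n$ copies of $G$ has a kit consisting of $k_n$ copies of $F$, one copy of $C$, and a program of length at most $k_n^3$.

Given $L$, form the $k_L\times k_L$ array whose $j$-th column has all entries equal to $\gamma_j$. For $n\le L$, the products of two $k_n$-blocks partition the array into squares, and these partitions are nested. We can therefore list the entries so that every such square is listed consecutively. Call the result $G_L$. Each of its $k_n^2$-blocks consists of $k_n$ copies of a $k_n$-block of $\gamma$. Lemma \ref{L3} now applies with $m_n=k_n^2$ and $R_n=k_n^3$.
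\end{proof}

\begin{proof}[Proof of sufficiency]
Let $Y$ be Archimedean. A \emph{population} of size $h$ is a sum $\one_{v_1}+\dots+\one_{v_h}$ with all $v_i\in Y$. Draw an arc labelled $\tau$ from a population $P$ to a population $P'$ when $P'-P$ is the transfer $\tau$. There are no directed cycles, because a transfer lowers the sum of the squares of the levels. With $g$ as in Lemma \ref{L2}, a population of size $h$ has at most $gh^2$ neighbours. Distances and balls will refer to the underlying undirected graph.

Let $P^h_j(x)$ be the population of the $j$-th $h$-block of $x$. Write $x\sqsubseteq y$ if there is $h$ such that, for every $j$, a directed path leads from $P_j^h(x)$ to $P_j^h(y)$, with length bounded independently of $j$. Paths of length zero are allowed. Write $x\equiv y$ if the same holds with undirected paths. If $h$ witnesses either relation, so does every multiple of $h$. Hence $\sqsubseteq$ is a preorder and $\equiv$ is an equivalence relation containing it.

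Both axioms compare only equivalent streams. By the axiom of choice, it suffices to define $W$ on one equivalence class, in which we fix a stream $x^*$.

For $h,r\in\N$, let $B_j$ be the ball of radius $r$ around $P_j^h(x^*)$. There is $M\in\N$, depending only on $g,h,r$, such that each $B_j$ contains at most $M$ arcs. Call a pair of streams $(y,z)$ an \emph{$(h,r)$-improvement} if
\begin{itemize}
\item for every $j$, a directed path inside $B_j$ leads from $P_j^h(y)$ to $P_j^h(z)$; and
\item the set of $j$ with $P_j^h(y)\ne P_j^h(z)$ has lower density at least $1/r$.
\end{itemize}
These paths have length at most $M$, so $y\sqsubseteq z$. Every pair $(y,z)$ in the class that is ranked by s-APD is an $(h,r)$-improvement for some $h$ and $r$. Indeed, take for $h$ a multiple of the step that witnesses $y\equiv x^*$, and then take $r$ large.

An \emph{$(h,r)$-chain} of length $K$ is a sequence of $(h,r)$-improvements $(y^1,z^1),\dots,(y^K,z^K)$ with $z^k\sqsubseteq y^{k+1}$ for $k<K$. The witnesses of these last relations are unrestricted.

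\medskip
\noindent\textbf{Claim.} \emph{For all $h$ and $r$, the lengths of the $(h,r)$-chains have a finite bound $K_{h,r}$.}
\medskip

Assume the Claim. Let $\kappa_{h,r}(w)$ be the greatest length $K$ of an $(h,r)$-chain with $z^K\sqsubseteq w$, or $0$ if there is none. Define
\[
W(w)=\sum_{h,r\in\N}2^{-h-r}\,\frac{\kappa_{h,r}(w)}{1+K_{h,r}}.
\]
Each $\kappa_{h,r}$ is non-decreasing along $\sqsubseteq$. If $\pi$ has a step, then $w\sqsubseteq w\circ\pi\sqsubseteq w$, which gives s-AN. If $(y,z)$ is an $(h,r)$-improvement, appending it to a chain shows that $\kappa_{h,r}(z)\ge\kappa_{h,r}(y)+1$, which gives s-APD.

To prove the Claim, fix $h$ and $r$ and suppose that there are chains of every length. We construct lists as in Lemma \ref{L1}. Different chains may use different transfers, and the task is to find transfers that are cheap for many chains at once.

\emph{Step 1: long chains give cheap weights.} Let $T_j$ be the set of labels of the arcs in $B_j$, so that $|T_j|\le M$. Let $\Gamma=\{(j,\tau):j\in\N,\ \tau\in T_j\}$. A \emph{weight} is a function $f:\Gamma\to[0,1]$. If $mf$ is integer-valued and $J$ is an $m$-block, let $G(f,J)$ be the list to which each $(j,\tau)\in\Gamma$ with $j\in J$ contributes $mf(j,\tau)$ copies of $\tau$.

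Call $f$ \emph{$\e$-cheap at scale $m$} if $mf$ is integer-valued and there is $R$ with $p_R(G(f,J))\le\e m^2$ for all $m$-blocks $J$. By \eqref{price}, $f$ is then $\e$-cheap at every multiple of $m$. Also, suppose that finitely many weights are $\e$-cheap at a common scale $m$. A convex combination of them whose coefficients have denominator $Q$ is $\e$-cheap at scale $Qm$, since each of its lists is a union of $Q^2$ of theirs.

Take a chain of length $K$, and fix the paths in the definition of its improvements. Mark the first arc of each of these paths that is non-empty. Let $Kg_K(j,\tau)$ be the number of improvements whose marked arc in $B_j$ has label $\tau$. Then $g_K$ is a weight, and
\begin{equation}\label{mass}
\liminf_{N\to\infty}\frac1N\sum_{j\le N}\sum_{\tau\in T_j}g_K(j,\tau)\ge\frac1r .
\end{equation}
Choose a multiple $m$ of $K$ such that $mh$ witnesses all the relations $z^k\sqsubseteq y^{k+1}$. For an $m$-block $J$, consider
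\[
\sum_{j\in J}\bigl(P_j^h(z^K)-P_j^h(y^1)\bigr).
\]
Following the chain expresses this vector as the sum of a list that includes all the transfers marked over $J$, and whose length is bounded independently of $J$. Passing instead through the centres of the balls expresses it as a sum of at most $2rm$ terms, each a transfer or the negative of one. Equate the two expressions and move the negative terms to the other side. This shows that the list of marked transfers has price at most $2rm$, for some $R$ independent of $J$. As $G(g_K,J)$ consists of $m/K$ copies of that list, $g_K$ is $(2r/K)$-cheap at scale $m$.

\emph{Step 2: making the weights close to each other.} Fix a free ultrafilter $\mathcal U$ on $\N$. For bounded $f:\Gamma\to\R$, put
\[
\E f=\lim_{k\to\mathcal U}\frac1{k!}\sum_{j\le k!}\sum_{\tau\in T_j}f(j,\tau).
\]
This functional is linear and positive, and $(\E|f|)^2\le M\,\E f^2$ by the Cauchy-Schwarz inequality.

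Let $\mathcal C_n$ be the set of rational convex combinations of the $g_K$ with $K\ge n$. Each $f\in\mathcal C_n$ is $(2r/n)$-cheap at some scale, and $\E f\ge1/r$ by \eqref{mass}. The numbers $\theta_n=\inf\{\E f^2:f\in\mathcal C_n\}$ are non-decreasing and at most $M$, so they converge. Choose $f_n\in\mathcal C_n$ with $\E f_n^2\le\theta_n+1/n$. For $n\le L$ we have $(f_n+f_L)/2\in\mathcal C_n$, and therefore
\[
\E(f_n-f_L)^2=2\E f_n^2+2\E f_L^2-4\E\Bigl(\frac{f_n+f_L}2\Bigr)^2\le2(\theta_L-\theta_n)+\frac4n .
\]
The right side tends to $0$ as $n\to\infty$, uniformly in $L\ge n$. Put $\e_n=4^{-n}/(8r)$. After passing to a subsequence and enlarging the scales, we may assume that
\begin{itemize}
\item $f_n$ is $\e_n$-cheap at a scale $m_n\ge M/\e_n$, and $m_n\mid m_{n+1}$;
\item $\E f_n\ge1/r$, and $\E|f_L-f_n|<\e_n$ for all $L\ge n$.
\end{itemize}

\emph{Step 3: rounding.} Fix $L$. By the definition of $\E$, there is a multiple $N$ of $m_L$ with
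\begin{equation}\label{horizon}
\sum_{j\le N}\sum_{\tau\in T_j}f_L(j,\tau)>\frac N{2r},\qquad
\sum_{j\le N}\sum_{\tau\in T_j}|f_L-f_n|(j,\tau)<\e_nN\quad(n\le L).
\end{equation}
Define
\[
S=\bigl\{(i,j,\tau):\ i,j\le N,\ \tau\in T_j,\ \lfloor if_L(j,\tau)\rfloor>\lfloor(i-1)f_L(j,\tau)\rfloor\bigr\}.
\]
Each $(j,\tau)$ with $j\le N$ occurs for exactly $Nf_L(j,\tau)$ values of $i$, so $|S|>N^2/(2r)$. We regard subsets of $S$ as lists by reading off third coordinates.

For $n\le L$, a \emph{cell of level $n$} is the part of $S$ with $(i,j)\in I\times J$, where $I,J\subseteq[1,N]$ are $m_n$-blocks. In such a cell, $(j,\tau)$ occurs at most $m_nf_L(j,\tau)+1$ times. Hence the cell is included in the union of $G(f_n,J)$ and an excess list of length at most
\[
\sum_{j\in J}\sum_{\tau\in T_j}\bigl(m_n|f_L-f_n|(j,\tau)+1\bigr).
\]
The excess list can be taken inside the cell, so its length is also at most $Mm_n^2$. Let $R_n$ be $Mm_n^2$ plus the constant $R$ in the cheapness of $f_n$. It does not depend on $L$. For a cell $D$ of level $n$, write $p(D)=p_{R_n}(D)$. Summing over the $(N/m_n)^2$ cells and using \eqref{price} and \eqref{horizon}, we obtain
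\begin{equation}\label{total}
\sum_{D\text{ of level }n}p(D)\le\e_nN^2+\e_nN^2+\frac{MN^2}{m_n}\le3\e_nN^2 .
\end{equation}

\emph{Step 4: pruning.} As long as some cell $D$, of some level $n\le L$, has at least one but fewer than $2^np(D)$ remaining elements, delete these elements. Here $p(D)$ always denotes the price of the original cell. Each cell is treated at most once. By \eqref{total}, the number of deleted elements is at most
\[
\sum_{n\le L}2^n\cdot3\e_nN^2\le\frac{3N^2}{8r}<|S|.
\]
So some elements survive. The partitions into cells are nested, and we can arrange the survivors in a list $G_L$ in which the survivors of each cell are consecutive. If $G$ is the non-empty set of survivors of a cell $D$ of level $n$, then
\[
p_{R_n}(G)\le p(D)\le2^{-n}|G|.
\]
By Lemma \ref{L1}, $Y$ is not Archimedean. This contradiction proves the Claim.
\end{proof}

\subsection{Well-ordered domains}

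We now restrict attention to the subsets of a single increasing sequence. For these, the order type carries no information beyond cardinality.

\begin{theorem}\label{T2}
There is a set $Z\subseteq\Q\cap[0,1]$ of order type $\omega$ with the following properties.
\begin{enumerate}[(a)]
\item Every real number has at most two representations $u+v$ with $u<v$ in $Z$.
\item The domains $Y\subseteq Z$ admitting an SWF that satisfies s-APD and s-AN form a complete coanalytic subset of $2^Z$.
\item The domains $Y\subseteq Z$ admitting an SWF that satisfies s-APD and AN form a coanalytic-hard subset of $2^Z$.
\end{enumerate}
In particular, neither of these two families is Borel.
\end{theorem}

\begin{proof}
For every finite $s\subseteq\{3,4,\dots\}$ we construct a finite set $Z_s$ with a distinguished transfer $\eta$. For each $m\in s$, two transfers will pay for $m$ copies of $\eta$, but only through an identity with at least $4m$ terms.

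\emph{Step 1: the pieces.} Take parameters $a,c,\delta$, and put $b=a+\delta$ and $d=c+\delta$. For each $m\in s$, take a separate family of parameters
\[
\ell_0,\ u_0,\ \ell'_0,\ u'_0,\qquad \xi_1,\dots,\xi_m,\qquad \xi'_1,\dots,\xi'_m,
\]
whose dependence on $m$ we suppress, subject to
\begin{equation}\label{constraint}
\sum_{i=1}^m\xi_i-\sum_{i=1}^m\xi'_i=m\delta .
\end{equation}
For $1\le i\le m$, put
\begin{align*}
\ell_i&=\ell_{i-1}+\xi_i, & v_i&=b-\xi_i, & u_i&=u_{i-1}-(\xi_i-\delta),\\
\ell'_i&=\ell'_{i-1}+\xi'_i, & v'_i&=c-\xi'_i, & u'_i&=u'_{i-1}-(\xi'_i+\delta).
\end{align*}
The set $Z_s$ consists of $a,b,c,d$ and, for each $m\in s$, the levels $\ell_i,u_i,\ell'_i,u'_i$ ($0\le i\le m$) and $v_i,v'_i$ ($1\le i\le m$). Consider $\eta=(a,b,c,d)$ and, for each $m\in s$, the quadruples
\begin{equation}\label{gates}
\begin{aligned}
\pi_i&=(\ell_{i-1},\ell_i,v_i,b), &\quad \rho_i&=(v_i,a,u_i,u_{i-1}), &\quad \varphi&=(\ell_0,\ell_m,u'_m,u'_0),\\
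\pi'_i&=(\ell'_{i-1},\ell'_i,v'_i,c), & \rho'_i&=(v'_i,d,u'_i,u'_{i-1}), & \varphi'&=(\ell'_0,\ell'_m,u_m,u_0).
\end{aligned}
\end{equation}
In each of them, the outer entries and the inner entries have the same sum.

Let $V$ be the linear space of parameters satisfying \eqref{constraint} for all $m\in s$. Given an open interval, consider the parameters for which $Z_s$ lies in that interval and all these quadruples are strictly increasing. They form an open subset of $V$, and it is non-empty. Indeed, take $a=0$, $c=2$, $\delta=1$, $\xi_i=2$ and $\xi'_i=1$, take $\ell_0,\ell'_0$ very negative and $u_0,u'_0$ very large, and apply a suitable increasing affine map to all levels.

\emph{Step 2: there are no other transfers.} Regard the levels as linear forms on $V$. Each involves exactly one of the \emph{base parameters} $a,c,\ell_0,u_0,\ell'_0,u'_0$, with coefficient $1$. Group the levels into classes accordingly. Up to sign, the differences between two members of a class are as follows, where $I$ ranges over the non-empty intervals of $\{1,\dots,m\}$.
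\begin{itemize}
\item In the classes of $\ell_0,u_0,\ell'_0,u'_0$, respectively: $\sum_I\xi_i$, $\sum_I(\xi_i-\delta)$, $\sum_I\xi'_i$, $\sum_I(\xi'_i+\delta)$.
\item In the class of $a$: $\delta$, $\xi_i$, $\xi_i-\delta$, and the differences of two distinct unprimed variables $\xi$.
\item In the class of $c$: $\delta$, $\xi'_i$, $\xi'_i+\delta$, and the differences of two distinct primed variables $\xi'$.
\end{itemize}
A non-zero linear combination of the equations \eqref{constraint} involves all the $\xi_i$ and all the $\xi'_i$ belonging to some $m$. No difference above involves both primed and unprimed variables. So none vanishes on $V$, and the levels are distinct forms.

Suppose that $w_1+w_4=w_2+w_3$ holds on $V$ for four distinct levels. Comparing base parameters, and exchanging $w_2$ and $w_3$ if necessary, we find that $w_2-w_1=w_4-w_3$ is an equality between two of the differences above. If it holds without using \eqref{constraint}, the common value is, up to sign, one of
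\[
\delta,\qquad \xi_i,\qquad \xi_i-\delta,\qquad \xi'_i,\qquad \xi'_i+\delta.
\]
The four levels are then those of $\eta,\pi_i,\rho_i,\pi'_i,\rho'_i$, respectively. Otherwise, one side involves all the $\xi_i$ and the other all the $\xi'_i$ belonging to some $m\ge3$. Both sides are then sums over $I=\{1,\dots,m\}$, and the equality is $\sum\xi_i=\sum(\xi'_i+\delta)$ or $\sum\xi'_i=\sum(\xi_i-\delta)$. These give $\varphi$ and $\varphi'$.

Now enumerate the sets $s$, and choose the pieces one at a time, placing the $k$-th inside $(1-2^{-k},1-2^{-k-1})$. Consider an equation $w_1+w_4=w_2+w_3$ among four distinct levels, some in the current piece and some already fixed. It cannot hold identically on $V$: the base parameters would force exactly two of the levels to be current, on opposite sides, and these would have to be equal as forms. Thus each unwanted equation, and each coincidence of two levels, holds at most on a proper affine subspace of $V$. There are finitely many of these, so we can choose a rational point of the open set in Step 1 that avoids them all.

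The union $Z$ of the pieces has order type $\omega$. Its only transfers are the $\eta$ and the quadruples \eqref{gates} of the individual pieces. No two of them have the same pair $\tau^-$. Three representations of one number would yield two transfers with the same $\tau^-$, so (a) holds.

\emph{Step 3: a lower bound for prices.} Let $G$ and $F$ be lists in $Z_s$, and let $k,R\in\N$. We show that
\begin{equation}\label{lower}
\Sigma G=\Sigma F,\quad |G|\le R,\quad s\cap(k,R]=\emptyset\qquad\Longrightarrow\qquad |G|\le3k|F|.
\end{equation}
Let $\lambda(\tau)$ be the multiplicity of $\tau$ in $G$ minus its multiplicity in $F$, so that $\sum_\tau\lambda(\tau)\tau=0$. Each level other than $a,b,c,d$ occurs in exactly two transfers. Reading off the coefficients of these levels shows that, for each $m\in s$, the function $\lambda$ has a common value $\lambda_m$ on the $4m$ transfers $\pi_i,\rho_i,\pi'_i,\rho'_i$, and the value $-\lambda_m$ on $\varphi$ and $\varphi'$. The coefficient of $\one_a$ then gives $\lambda(\eta)=\sum_m m\lambda_m$.

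If $\lambda_m>0$, then $4m\le|G|\le R$, so $m\le k$. Moreover, $F$ then contains at least $\lambda_m$ copies of each of $\varphi$ and $\varphi'$. Hence
\[
|G|-|F|=\sum_{m\in s}(5m-2)\lambda_m\le(5k-2)\frac{|F|}2,
\]
which proves \eqref{lower}.

For a tree $T$, put $Y_T=\bigcup_{s\in T}Z_s$. The map $T\mapsto Y_T$ is continuous.

\emph{Step 4: if $T$ has no branch, then $Y_T$ is Archimedean.} Suppose that $\gamma$ is negligible in $Y_T$. Put $k_1=1$. Given $k_n$, choose $m_n$ and $k_{n+1}>k_n$ so that every $m_n$-block $G$ of $\gamma$ satisfies
\[
p_{k_{n+1}}(G)\le\frac{2^{-n}m_n}{3k_n}.
\]
The pieces are disjoint, so an identity witnessing this price splits into one identity for each piece. By \eqref{lower}, at most $2^{-n}m_n$ terms of the block come from pieces $Z_s$ with $s\cap(k_n,k_{n+1}]=\emptyset$.

Since $\sum_{n\le L}2^{-n}<1$, one of the first $m_1\cdots m_L$ terms of $\gamma$ comes from a piece whose index $s_L\in T$ meets $(k_n,k_{n+1}]$ for every $n\le L$. Take a subsequential limit of the sets $s_L$ in $2^\N$. It meets all these intervals, so it is infinite. Each of its finite initial segments is an initial segment of some $s_L$. It is therefore a branch of $T$.

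\emph{Step 5: if $T$ has a branch, then no SWF on $Y_T^\N$ satisfies s-APD and AN.} For $m\in s$, the list of $m$ copies of $\eta$ has an exact kit with $F=(\varphi,\varphi')$ and $C$ empty. Its program is $\pi_i,\rho_i,\pi'_i,\rho'_i$ for $i=1,\dots,m$. The two generations holding the $i$-th copy of $\eta^+$ move along
\[
b\to v_i\to a\qquad\text{and}\qquad c\to v'_i\to d .
\]
Their partners are the four generations holding $F^-$, who move from $\ell_0,u'_0,\ell'_0,u_0$ to $\ell_m,u'_m,\ell'_m,u_m$, respectively. So they end with $F^+$.

Choose elements $\mu_n\ge2\cdot8^n$ of the branch, and put $m_n=8^n\mu_1\cdots\mu_n$. Given $L$, choose $s\in T$ containing $\mu_1,\dots,\mu_L$, and let $G_L$ consist of $m_L$ copies of the transfer $\eta$ of $Z_s$. For $n\le L$, combine $m_n/\mu_n$ of the kits just described, with $m=\mu_n$. This gives every $m_n$-block of $G_L$ an exact kit with $|F|=2m_n/\mu_n\le8^{-n}m_n$ and a program of length $4m_n$. Lemma \ref{L3} applies.

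\emph{Step 6: conclusion.} By Theorem \ref{T1} and Steps 4 and 5, $Y_T$ belongs to both families in the statement if $T$ has no branch, and to neither if it has one. So both families are coanalytic-hard. The statement that $\gamma$ is a negligible sequence in $Y$ is a Borel condition on $(Y,\gamma)\in2^Z\times(Z^4)^\N$, with $Z$ discrete, since all its quantifiers can be taken over countable sets. Its projection to $2^Z$ is analytic. By Theorem \ref{T1}, the family in (b) is the complement of that projection.
\end{proof}

For concrete instances, the tree of all sets with at most one element gives a domain of order type $\omega$ that admits an SWF satisfying s-APD and s-AN. The tree of all finite sets gives $Z$ itself, which admits none even under AN.

\subsection{Monotone social welfare functions}

A \emph{ladder} of length $K$ is a sequence of transfers $(a_i,b_i,c_i,d_i)$, $1\le i\le K$, with $b_i\le a_{i+1}$ for $i<K$. Thus the poorer generations are lifted through non-overlapping intervals. For $v\in Y$, let $k(v)$ be the supremum of the lengths $K$ of the ladders with $b_K\le v$, or $0$ if there is none.

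\begin{theorem}\label{T3}
Let $Y\subseteq\R$. There exists an SWF on $Y^\N$ satisfying s-APD, s-AN and M if and only if the ladders in $Y$ have bounded length. In that case, one such function is
\begin{equation}\label{explicit}
W(x)=\liminf_{N\to\infty}\frac1N\sum_{n\le N}\bigl(-2^{-k(x_n)}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that all ladders have length at most $K$. The function $u(v)=-2^{-k(v)}$ is bounded and non-decreasing, so $W$ satisfies M. For a transfer $(a,b,c,d)$ we have $k(b)\ge k(a)+1$, and hence
\[
u(b)-u(a)\ge2^{-k(b)},\qquad u(d)-u(c)\le2^{-k(b)}-2^{-K}.
\]
Each transfer therefore raises the sum of $u$ by at least $2^{-K}$. As $u$ is bounded, the lower limit in \eqref{explicit} can be computed along the multiples of any $h$. This gives s-AN. It also shows that transfers along $\alpha\in\Pi^s$ raise $W$ by at least $2^{-K-1}\dens(\dom\alpha)$, which gives s-APD.

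Conversely, suppose that there are ladders of every length and that $W$ satisfies the three axioms. Choose a sequence $\gamma$ whose terms with indices in $(2^L,2^{L+1}]$ form a ladder for every $L\ge0$. With $m_n=8^n$, every $m_n$-block of $\gamma$ except the first is a ladder.

Define $x^t$ and $y^t$ as in Step 2 of the proof of Lemma \ref{L3}, without kits and with the following meaning for the slots of $S_{3n}$. Each $m_n$-block of $\gamma$ is accompanied by exactly one such slot. If the block is not the first, write it as a ladder $(a_i,b_i,c_i,d_i)_{i\le m}$, where $m=m_n$. The slot holds $(a_1,a_1)$ when unperformed and $(b_m,a_1)$ when performed. For the first block, it holds one fixed pair in both states. As before, $W(x^t)<W(y^t)$.

Let $t<t'$ and $t\le q_n<t'$. For each ladder we have, coordinatewise,
\[
(a_1,b_1,\dots,b_{m-1},b_m,c_1,\dots,c_m)\le(a_1,a_2,\dots,a_m,b_m,d_1,\dots,d_m).
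\]
So, starting from $y^t$, we can use M and a permutation of step $4m_n$ to make all but finitely many slots of $S_0$ unperformed and the accompanying slots of $S_{3n}$ performed, without lowering $W$. Remove the finitely many exceptions by exchanges, as in Lemma \ref{L3}. Then reach $x^{t'}$ by performing the missing slots of the sets $S_{3j}$, using M, and those of the sets $S_{3j-2}$, using s-APD. Hence $W(y^t)<W(x^{t'})$, and we again obtain uncountably many disjoint intervals.
\end{proof}

Monotonicity is a real restriction. The domain $\{i\cdot10^n\}$ of Remark \ref{R2} is Archimedean, but it has ladders of every length.

\section{Conclusions}\label{s5}

Under fixed-step anonymity, the fixed-step asymptotic Pigou-Dalton principle is representable exactly on the Archimedean domains. Under either form of anonymity, with all steps allowed in the principle, there is no Borel description of the admissible domains, even among increasing sequences of rationals. Monotonicity together with fixed-step anonymity brings the problem back to finitely many utility brackets and an explicit formula.

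Two questions remain. With AN alone, we have shown that the Archimedean condition is sufficient, and that it is necessary for the domains $Y_T$, but we do not have an exact criterion for all $Y$. Also, the function in Theorem \ref{T1} depends on a choice of reference streams, and we have not determined which Archimedean domains admit a Borel function.

\end{document}
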